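# On the optimal radius of uniform f-prox-regularity in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a weight $f$ with subgradients of norm at most one can enlarge the radius of uniform $f$-prox-regularity in a uniformly convex and uniformly smooth Banach space $X$. For $N\ge2$ points in the unit ball of an $n$-dimensional subspace, the radius never exceeds $3N^{-1/n}$. We prove that independent uniform points attain this order with probability at least $1/2$, with a constant independent of the subspace and of $N$, if and only if $X$ has an equivalent 2-uniformly convex norm. For such points in a Euclidean space of fixed dimension, the unweighted radius has order $N^{-2/n}$ in probability. If $\nabla f$ must be $\alpha$-Hölder with constant one, the best radius has order $N^{-\max\{1,2\alpha\}/n}$ in probability. We also compute the exact radius for square matrices of bounded rank in the Frobenius norm.

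**Keywords:** generalized $f$-projection; uniformly $f$-prox-regular sets; 2-uniformly convex norm; random finite sets; power diagrams

**Mathematics Subject Classification:** 49J53, 46B20, 60D05

## 1. Introduction

A projection onto a nonconvex set behaves well only near the set, and prox-regularity measures how near. For the Hilbert space theory, we refer to [12].

In Banach spaces, Alber [2] replaced the metric projection by the generalized projection $\pi_S$, and Wu and Huang [15] inserted a weight $f$ to obtain the operator $\pi_S^f$. Bounkhel [6] studied weighted projections onto nonconvex sets, and Bounkhel and Bachar [7] defined prox-regularity through $\pi_S$. A related local notion, for a fixed Bregman kernel in finite dimensions, is due to Laude, Ochs and Cremers [9].

Recently, Al-Tane, Lee and Bounkhel [1] defined uniform $f$-prox-regularity through $\pi_S^f$. Their sufficient conditions [1, Propositions 4.2 and 4.5] start from a convex or prox-regular set, and they give no larger radius than the set has without a weight. Their Lipschitz theorem [1, Theorem 4.9] assumes that the space is 2-uniformly convex and that $f$ is of class $C^{1,1}$.

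The present paper asks how much can be gained by choosing $f$ well. For a finite set in Euclidean space, the fibers of $\pi_S^f$ form a power diagram. The closest earlier result we know is that of Aurenhammer, Hoffmann and Aronov [3], by which weights can prescribe the volumes of the cells. Uniform $f$-prox-regularity asks instead that every cell contain a large ball.

In Section 2, we normalize $f$ and define the optimal radius $R(S)$. We compute it for matrices of bounded rank, a set that is not uniformly prox-regular.

In Section 3, we show that $R(S)\le3N^{-1/n}$ for any $N\ge2$ points in the unit ball of an $n$-dimensional subspace. For convex 1-Lipschitz weights, a similar bound holds for compact sets with $N$ components. We then construct weights from decompositions into separated layers.

Section 4 contains the main results. Independent uniform points attain the order $N^{-1/n}$, with no logarithmic loss and with a constant independent of the subspace, exactly when the space has an equivalent 2-uniformly convex norm (Theorems 4.2 and 4.4). In a fixed Euclidean dimension, this improves on the unweighted order $N^{-2/n}$. The full gain survives a unit $\alpha$-Hölder bound on $\nabla f$ exactly when $\alpha\le1/2$, and no gain in order remains at $\alpha=1$ (Theorem 4.6).

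## 2. Preliminaries

Throughout, $X$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B_*$. Put $V(x^*;x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2$. Let $S$ be nonempty and closed, and let $f$ be lower semicontinuous and finite on $S$. We use the following notions from [1].

- The set $\pi_S^f(x^*)$ consists of the minimizers of $V(x^*;\cdot)+f$ on $S$.
- We have $v\in N^\pi(S;x)$ if, for some $\sigma>0$, $\langle v,y-x\rangle\le\sigma V(Jx;y)$ for all $y\in S$.
- We have $x^*\in\partial^\pi f(x)$ if, for some $\sigma>0$, $\langle x^*,y-x\rangle\le f(y)-f(x)+\sigma V(Jx;y)$ for all $y$ near $x$.

Since $V(Jx;y)=o(\|y-x\|)$, the set $\partial^\pi f(x)$ is the usual subdifferential when $f$ is convex.

**Definition 2.1** ([1]). *The set $S$ is $(r_1,r_2)$-uniformly $f$-prox-regular if $x\in\pi_S^f(Jx+r_1v+r_2x^*)$ whenever $x\in S$, $v\in N^\pi(S;x)$, $\|v\|<1$ and $x^*\in\partial^\pi f(x)$.*

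As in [1, Propositions 4.2 and 4.5], we take $r_2=\frac12$, and we call $r=r_1$ the radius. With $g=f+\|\cdot\|^2$, the condition reads
$$g(y)\ge g(x)+\langle2Jx+x^*+2rv,\,y-x\rangle,\qquad\forall y\in S,\tag{2.1}$$
and it extends to $\|v\|=1$ by continuity. If $S$ is finite, then $N^\pi(S;x)=X^*$, because $V(Jx;y)>0$ for $y\ne x$. The condition then becomes
$$g(y)\ge g(x)+\langle2Jx+x^*,y-x\rangle+2r\|y-x\|,\qquad\forall x,y\in S,\ x^*\in\partial^\pi f(x).\tag{2.2}$$

The weight must be normalized. Large multiples of $\|\cdot\|^2$ give a finite set any radius, and the condition is vacuous wherever $\partial^\pi f$ is empty.

**Definition 2.2.** *The function $f$ is admissible for $S$ if $\partial^\pi f(x)\cap\mathbb B_*\ne\emptyset$ for every $x\in S$. The optimal radius $R(S)$ is the supremum of the $r>0$ for which $S$ is $(r,\frac12)$-uniformly $f$-prox-regular for some admissible $f$, with $\sup\emptyset=0$.*

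Every convex 1-Lipschitz function is admissible, but admissible functions need not be convex.

**Example 2.3.** *Let $X$ be the space of $n\times n$ matrices with the Frobenius norm, and let $S$ consist of those of rank at most $k$, where $1\le k<n$. Then $R(S)=1/(2\sqrt k)$, whereas $f=0$ gives no positive radius.*

*Proof.* Let $\sqrt k\,f$ be the sum of the $k$ largest singular values. Then $f$ is convex and 1-Lipschitz, and $\sqrt k\,f$ equals the nuclear norm on $S$.

If $x$ has rank less than $k$, then $S$ contains $x+w$ for every $w$ of rank one. Hence $N^\pi(S;x)=\{0\}$, and (2.1) follows from convexity.

If $x$ has rank $k$ and reduced singular value decomposition $P\Sigma Q^T$, then $\partial f(x)=\{PQ^T/\sqrt k\}$ (see [14]). The normals are the matrices $v$ with $P^Tv=0$ and $vQ=0$; these are proximal by the Eckart–Young theorem. For $\|v\|\le1$, the matrix $PQ^T+v$ has operator norm one and is a subgradient of the nuclear norm at $x$. This gives (2.1) with $2r=1/\sqrt k$.

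Conversely, let an admissible $f$ give the radius $r$. By (2.1),
$$|f(y)-f(x)|\le\|y-x\|+\|y-x\|^2,\qquad x,y\in S.$$
Let $e_i$ be the diagonal matrix units, and let $x=\sum_{i\le j}\pm te_i$ with $t>0$ and $0\le j<k$. Both $\pm e_{j+1}$ are normal at $x'=x+\varepsilon(e_{j+2}+\dots+e_{k+1})$. Apply (2.1) at $x'$ with one $x^*\in\mathbb B_*$, with $v=\pm e_{j+1}$ and with $y=x\pm te_{j+1}$. Adding and letting $\varepsilon\to0$ gives
$$f(x+te_{j+1})+f(x-te_{j+1})\ge2f(x)+4rt-2t^2.$$
Choosing the better sign $k$ times, we obtain $k(2rt-t^2)\le t\sqrt k+kt^2$. As $t\to0$, this yields $r\le1/(2\sqrt k)$. For $f=0$, the last display fails for small $t$. □

We recall three standard facts.

- A norm is 2-uniformly convex if its modulus of convexity is at least $c\varepsilon^2$ for some $c>0$. By [4], $X$ has such an equivalent norm if and only if there are an equivalent norm $\|\cdot\|_0$ and $\beta\ge1$ with
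$$\|x\|_0^2\le\beta\|x\|^2,\qquad\|x+h\|_0^2+\|x-h\|_0^2-2\|x\|_0^2\ge2\|h\|^2,\qquad\forall x,h\in X.\tag{2.3}$$
One can take $\beta=1$ in Hilbert space, and $\beta=1/(p-1)$ in $L_p$ for $1<p\le2$.
- A ball of radius $t$ in a $d$-dimensional normed space contains an $\varepsilon$-net of at most $(1+2t/\varepsilon)^d$ points [10].
- If $\dim X=\infty$, then for every $d$ there is a $d$-dimensional subspace with a Euclidean norm satisfying $\|z\|\le|z|\le2\|z\|$. This is Dvoretzky's theorem [10].

## 3. Bounds for the optimal radius

We start with a limit that no choice of weight can exceed.

**Theorem 3.1.** *Let $E\subset X$ be an $n$-dimensional subspace, let $S\subset\mathbb B\cap E$ be compact, and let $N\ge2$.*

(1) *If $S$ has $N$ points, then $R(S)\le\min\{\frac32,\,3N^{-1/n}\}$.*

(2) *If $S$ has at least $N$ connected components and is $(r,\frac12)$-uniformly $f$-prox-regular for a convex 1-Lipschitz $f$, then $r\le\frac32(N^{1/n}-1)^{-1}$.*

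*Proof.* Let an admissible $f$ give the radius $r$. For $x\in S$, choose $x^*\in\partial^\pi f(x)\cap\mathbb B_*$ and let $p(x)$ be the restriction of $Jx+\frac12x^*$ to $E$. Then $p(x)\in\frac32D$, where $D$ is the unit ball of $E^*$.

(1) Adding two instances of (2.2) gives $\langle p(x)-p(y),x-y\rangle\ge2r\|x-y\|$. The points $p(x)$ are therefore $2r$-separated. Hence $r\le\frac32$, and a comparison of volumes gives $Nr^n\le(\frac32+r)^n\le3^n$.

(2) Partition $S$ into nonempty compact sets $K_1,\dots,K_N$. Let $W_i$ be the compact set of all $u\in(\frac32+r)D$ for which $g-2u$ attains its minimum over $S$ at a point of $K_i$. The convex function $u\mapsto\max_S(2u-g)$ is differentiable almost everywhere, so the $W_i$ overlap in null sets. It suffices to show that $\operatorname{vol}W_i\ge\operatorname{vol}(rD)$, since then $Nr^n\le(\frac32+r)^n$.

For a nonempty finite set $A\subset K_i$ and $x\in A$, let $C_x$ consist of the $v\in D$ that attain their maximum over $A$ at $x$. These sets cover $D$. Suppose that $p(x)+rv=p(y)+rw$ with $x\ne y$, $v\in C_x$ and $w\in C_y$. Then
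$$0=\langle p(x)-p(y),x-y\rangle+r\langle v,x-y\rangle+r\langle w,y-x\rangle.$$
All three terms are nonnegative, so $v$ lies in the hyperplane annihilating $x-y$. Thus the sets $p(x)+rC_x$ overlap in null sets, and their union $W(A)$ has volume at least $\operatorname{vol}(rD)$.

Now let $A$ tend to $K_i$ in the Hausdorff metric. The graph of $\partial f$ is sequentially norm-to-weak closed. Hence every limit point of the sets $W(A)$ has the form $(Jx+\frac12x^*)|_E+rv$, where $x^*\in\partial f(x)$ and $v\in D$ attains its maximum over $K_i$ at $x$. A norm-preserving extension of $v$ belongs to $N^\pi(S;x)$, because $V(Jx;\cdot)$ is bounded away from zero on $S\setminus K_i$. By (2.1), the limit point lies in $W_i$.

Every neighborhood of $W_i$ therefore contains some $W(A)$, and the volume bound follows. □

Collinear points have $R(S)\le3/N$ in every dimension, so the order $N^{-1/n}$ cannot be reached by all sets. The next proposition gives a sufficient condition that allows pairs of points to be arbitrarily close.

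**Proposition 3.2.** *Assume (2.3), and let $\ell>0$. Suppose that a finite set $S\subset\mathbb B$ is partitioned into layers $S_1,\dots,S_m$, and that distinct points of $S_j$ are at distance at least $2^j\ell$. Then $S$ is $(r,\frac12)$-uniformly $f$-prox-regular for a convex 1-Lipschitz $f$, with*
$$r=\frac1{4\beta/\ell+2m}.$$

*Proof.* For $z\in S_j$, put $\rho_z=2^{j-1}\ell$ and define
$$\psi_z(x)=-\frac{(\rho_z-\|x-z\|)_+^2}{2\rho_z},\qquad G(x)=\frac{\|x\|_0^2}{\ell}+\sum_{z\in S}\psi_z(x).\tag{3.1}$$
Within one layer, the open balls on which the $\psi_z$ are nonzero are disjoint. In particular, the sum over one layer is 1-Lipschitz.

We claim that $G$ is convex. Along a line parametrized with unit speed, $s(t)=\|x(t)-z\|$ is convex and 1-Lipschitz, and the derivative of $\psi_z$ is $(1-s/\rho_z)_+s'$. Hence, in the sense of distributions,
$$\frac{d^2}{dt^2}\psi_z(x(t))\ge-\rho_z^{-1}\mathbf 1_{\{s<\rho_z\}}.$$
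At each point, these negative terms have total size at most $\sum_j(2^{j-1}\ell)^{-1}\le2/\ell$. By (2.3), the first term of $G$ has second derivative at least $2/\ell$. This proves the claim. The same argument shows that each $G-\psi_z$ is convex.

Choose $p_z\in\partial(G-\psi_z)(z)$. Then $\|p_z\|\le\Lambda:=2\beta/\ell+m$. The directional derivative of $\psi_z$ at $z$ is $\psi_z'(z;h)=\|h\|$, so
$$G(y)-G(z)\ge G'(z;y-z)\ge\langle p_z,y-z\rangle+\|y-z\|.\tag{3.2}$$
Set
$$f(y)=\Lambda^{-1}\max_{z\in S}\,[G(z)+\langle p_z,y-z\rangle].$$
This function is convex and 1-Lipschitz. By (3.2), only the term indexed by $z$ is active near $z$. Thus $f(z)=G(z)/\Lambda$ and $\partial^\pi f(z)=\{p_z/\Lambda\}$. Dividing (3.2) by $\Lambda$ and adding the subgradient inequality for $\|\cdot\|^2$ gives (2.2) with $2r=1/\Lambda$. □

## 4. Uniformly f-prox-regular random sets

Let $E$ be a separable closed subspace of $X$. We consider $S=\{\xi_1,\dots,\xi_N\}$, where $N\ge2$ and the $\xi_i$ are independent random points of $\mathbb B\cap E$ such that
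$$\mathbb P(\|\xi_i-x\|\le t)\le(t/a)^d,\qquad\forall x\in E,\ t>0.\tag{4.1}$$
Here $d\ge1$ and $0<a\le1$. The points are almost surely distinct. We note two cases, both with $d=n=\dim E$.

- The $\xi_i$ are uniform in $\mathbb B\cap E$, and $a=1$. We then write $S=S_{E,N}$.
- Arbitrary points of $(1-a)\mathbb B\cap E$ are perturbed independently and uniformly in $a\mathbb B\cap E$.

We first show that such a set needs few layers. Removing a random set scale by scale and counting witness trees is an idea going back to Gács; see [8] for a version on lattices.

**Lemma 4.1.** *Assume (4.1), and put $\ell=aN^{-1/d}/128$. For every integer $u\ge1$, with probability at least $1-2N2^{-du}$, the set $S$ has a partition as in Proposition 3.2 with $m\le u$.*

*Proof.* Successively let $S_j$ be a maximal subset of $S\setminus\bigcup_{i<j}S_i$ with mutual distances at least $2^j\ell$. Call $j$ the label of its points, and let $m$ be the largest label. By maximality, each point with label greater than $j$ is at distance less than $2^j\ell$ from a point with label $j$. Fix one such point and call it the $j$-th witness.

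Suppose that $m>u$. Start from a point $x_0$ with label $m$, and add its witnesses, their witnesses, and so on. The resulting set $F$ contains every label, so $k:=\#F\ge m$. Join two points of $F$ at stage $j$ if their distance is less than $2^j\ell$. Let $c_j$ be the number of components of this graph. Then $c_j=1$ for $j\ge m-1$.

For $j<m$, we claim that every component at stage $j$ contains a point with label exactly $j$. Take a point $y$ with the largest label $i$ in the component. If $i\le j$, then $y\ne x_0$, so $y$ is a witness of a point with larger label at distance less than $2^i\ell\le2^j\ell$. This contradicts the choice of $y$. Hence $i>j$, and the $j$-th witness of $y$ lies in the component. Consequently,
$$\sum_{j\ge1}(c_j-1)\le\sum_{j<m}\#(F\cap S_j)=k-1.$$

Build a spanning tree of $F$ by extending a spanning forest from each stage to the next. Let $j(e)$ be the stage at which the edge $e$ is added. Exactly $c_j-1$ edges have $j(e)>j$. Therefore
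$$\operatorname{length}(e)<2^{j(e)}\ell,\qquad\sum_e(j(e)-1)\le k-1.\tag{4.2}$$

We now count such trees. For given $k\ge2$, there are at most $N^k/k!$ index sets, $k^{k-2}$ trees on each, and $\binom{2k-2}{k-1}\le4^{k-1}$ choices of the $j(e)$. Fix these data. Removing leaves one at a time and using independence and (4.1), we see that the length conditions have probability at most
$$\prod_e(2^{j(e)}\ell/a)^d\le(4\ell/a)^{d(k-1)}=(32^{-d}/N)^{k-1}.$$
Since $k^{k-2}/k!\le\mathrm e^{k-1}$, a tree on $k$ points satisfying (4.2) exists with probability at most
$$N(4\mathrm e\cdot32^{-d})^{k-1}\le N2^{-d(k-1)}.$$
Summing over $k\ge u+1$ completes the proof. □

**Theorem 4.2.** *Assume (2.3) and (4.1). With probability at least $1-2^{-40dN^{1/d}}$, the set $S$ is $(r,\frac12)$-uniformly $f$-prox-regular for some convex 1-Lipschitz $f$, with*
$$r=\frac a{600\beta}\,N^{-1/d}.$$

*Proof.* Put $M=N^{1/d}\ge1$, and apply Lemma 4.1 with $u=\lfloor44M\rfloor\ge43M$. The probability of failure is at most $2M^d2^{-43dM}\le2^{-40dM}$. Outside this event, Proposition 3.2 gives a radius of at least $(512\beta M/a+88M)^{-1}\ge a/(600\beta M)$. □

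In particular, under (2.3) and for $\dim E=n$, we have
$$\frac1{600\beta}N^{-1/n}\le R(S_{E,N})\le3N^{-1/n}$$
with probability at least $1-2^{-40nN^{1/n}}$.

We turn to the converse. Write $\Delta^2\theta(x,h)=\theta(x+h)+\theta(x-h)-2\theta(x)$. The following lemma transfers (2.2) from a random set to any prescribed finite set.

**Lemma 4.3.** *Let $\dim X=\infty$, let $\Gamma\subset\frac12\mathbb B$ be finite and nonempty, let $q\ge16$ be an integer, and put $\delta=1/q$. There is a subspace $E$ of finite dimension $n$ such that, for $N=(50q)^n$, the following holds with probability at least $3/4$. For each $0<r<R(S_{E,N})$, there is $\theta:\Gamma\to[-4,4]$ with*
$$\Delta^2\theta(\gamma,h)\ge4r\|h\|-2100\delta^2\qquad\text{whenever }\gamma,\ \gamma\pm h\in\Gamma.\tag{4.3}$$

*Proof.* Let $k=\#\Gamma$. Take a $d$-dimensional subspace $H$ with Euclidean norm $|\cdot|$ from Dvoretzky's theorem, where $d$ will be large. Put $E=H+\operatorname{span}\Gamma$ and $S=S_{E,N}$. For $\gamma\in\Gamma$, define the compact set
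$$Z_\gamma=\{z\in H:\ |z|\le\tfrac12,\ \operatorname{dist}(\gamma+z,S)\le\delta^2\}.$$

*Step 1: the sets $Z_\gamma$ are dense at scale $\delta$.* Let
$$U=\delta^2(\mathbb B\cap E)+\{z\in H:|z|\le\delta/2\}.$$
Since $\dim E/H\le k$, the unit ball of $E/H$ has a $\delta^2$-net of at most $(3q^2)^k$ points, which we lift to $\mathbb B\cap E$. Each point of $\mathbb B\cap E$ is the sum of a lifted point, a vector of $E$ of norm at most $\delta^2$, and some $z\in H$ with $|z|\le6$. Hence $(3q^2)^k(25q)^d$ translates of $U$ cover $\mathbb B\cap E$. As $n\ge d$, a translate of $U$ contained in $\mathbb B\cap E$ misses $S$ with probability at most $\exp(-2^d(3q^2)^{-k})$.

Apply this to the sets $\gamma+z_0+U$, where $\gamma\in\Gamma$ and $z_0$ runs through a Euclidean $\delta/2$-net of $\{|z|\le\frac14\}$. There are at most $k(1+q)^d$ such sets, and all lie in $\mathbb B\cap E$. For large $d$, they all meet $S$ with probability at least $3/4$. On this event,
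$$\text{every }z\in H\text{ with }|z|\le\tfrac14\text{ is within Euclidean distance }\delta\text{ of each }Z_\gamma.\tag{4.4}$$

It follows that each $z$ with $|z|\le\frac18$ lies in the convex hull of $\{z'\in Z_\gamma:|z'-z|\le2\delta\}$. Otherwise, some Euclidean unit vector $w$ would have negative inner product with all these $z'-z$. This contradicts (4.4) at the point $z+\delta w$.

*Step 2: construction of $\theta$.* Let an admissible $f$ give the radius $r$. For $x\in S$, choose $x^*\in\partial^\pi f(x)\cap\mathbb B_*$ and put $p_x=2Jx+x^*$. By (2.2), the 3-Lipschitz function
$$G(y)=\max_{x\in S}\,[g(x)+\langle p_x,y-x\rangle]$$
agrees with $g$ on $S$. Adding a constant to $f$, we may assume that $G(0)=0$. Theorem 3.1 gives $2r\le3$. Hence, if $u$ is within $\delta^2$ of $x\in S$ and $u'$ is within $\delta^2$ of $S$, then (2.2) yields
$$G(u')\ge G(u)+\langle p_x,u'-u\rangle+2r\|u'-u\|-18\delta^2.\tag{4.5}$$

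Define
$$\theta(\gamma)=\max_{z\in Z_\gamma}\,[G(\gamma+z)-256|z|^2].$$
Comparison with a point $z_0\in Z_\gamma$ satisfying $|z_0|\le\delta$ shows that $|\theta|\le4$. It also shows that a maximizer $z$ satisfies $256|z|^2\le3+256\delta^2\le4$, so $|z|\le\frac18$.

Fix this $z$ and a point $x\in S$ within $\delta^2$ of $\gamma+z$. For either sign, Step 1 gives a convex combination $z=\sum_i\lambda_iz_i$ with $z_i\in Z_{\gamma\pm h}$ and $|z_i-z|\le2\delta$. Then
$$\sum_i\lambda_i|z_i|^2\le|z|^2+4\delta^2,\qquad\sum_i\lambda_i\|\pm h+z_i-z\|\ge\|h\|.$$
Averaging (4.5) with $u=\gamma+z$ and $u'=\gamma\pm h+z_i$, we get
$$\theta(\gamma\pm h)\ge\theta(\gamma)\pm\langle p_x,h\rangle+2r\|h\|-1042\delta^2.$$
The sum of these two inequalities gives (4.3). □

We are now ready for the characterization. Its last step, from a strongly convex function to a norm, is standard (compare [5, 11]).

**Theorem 4.4.** *The following statements are equivalent:*

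(1) *$X$ has an equivalent 2-uniformly convex norm;*

(2) *there is $c>0$ such that $R(S_{E,N})\ge cN^{-1/\dim E}$ with probability at least $1/2$, for every nonzero finite-dimensional subspace $E$ and every $N\ge2$.*

*Proof.* Theorem 4.2 shows that (1) implies (2). Assume (2). We may suppose that $\dim X=\infty$, since (1) is otherwise automatic.

The event in (2) meets the event in Lemma 4.3. Thus, for all $\Gamma$ and $q$, some $\theta:\Gamma\to[-4,4]$ satisfies (4.3) with $r=b\delta$, where $b=c/100$. With $M=1050/b$, this gives
$$\Delta^2\theta(\gamma,h)\ge2b\delta\|h\|\qquad\text{if }\gamma,\gamma\pm h\in\Gamma\text{ and }\|h\|\ge M\delta.$$

Consider finitely many pairs $(x,h)$ with $h\ne0$ and $x\pm h\in\frac12\mathbb B$. Choose $q$ so large that $M\delta\le\|h\|$ for all of them. For each pair, put $s=\lfloor\|h\|/(M\delta)\rfloor$ and include in $\Gamma$ the points $x+jh/s$ with $|j|\le s$. Then
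$$\Delta^2\theta(x,h)=\sum_{|j|<s}(s-|j|)\,\Delta^2\theta\Big(x+\frac{jh}s,\frac hs\Big)\ge2b\delta s\|h\|\ge\lambda\|h\|^2,$$
where $\lambda=b/M$ does not depend on the pairs. By Tychonoff's theorem, a single function $\theta:\frac12\mathbb B\to[-4,4]$ satisfies $\Delta^2\theta(x,h)\ge\lambda\|h\|^2$ for all pairs.

Replace $\theta(x)$ by $\frac12(\theta(x)+\theta(-x))-\theta(0)$. Then $\theta$ is even, $\theta(0)=0$ and $\theta(x)\ge\lambda\|x\|^2/2$. Being bounded and midpoint convex on $\frac12\mathbb B$, it is convex and $L$-Lipschitz on $\frac14\mathbb B$ for some $L\ge\lambda$. Therefore
$$D=\{x\in\tfrac14\mathbb B:\theta(x)\le\lambda/128\}$$
is a closed, symmetric, convex neighborhood of zero contained in $\frac18\mathbb B$.

For $x,y\in D$, we have $\theta(\frac{x+y}2)\le\lambda/128-\lambda\|x-y\|^2/8$. Hence $D$ contains the ball with center $\frac{x+y}2$ and radius $\lambda\|x-y\|^2/(8L)$. The Minkowski functional of $D$ is thus an equivalent 2-uniformly convex norm. □

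In $\ell_p$ with $p>2$, even the exponent fails if the constant is to be independent of the subspace.

**Example 4.5.** *Let $X=\ell_p$ with $2<p<\infty$. For each integer $q\ge16$, there are a subspace $E$ of finite dimension $n$ and an $N$ with $N^{1/n}=50q$ such that, with probability at least $3/4$,*
$$R(S_{E,N})\le1058\,q^{-(2-2/p)}.$$

*Proof.* Put $s=q^2$ and $t=\frac12s^{-1/p}$. Apply Lemma 4.3 to the set $\Gamma$ of all sums $t\sum_{i\le j}\pm e_i$ with $0\le j\le s$. By (4.3), at each of the $s$ steps one of the two signs increases $\theta$ by at least $2rt-1050/s$. Hence $rs^{1-1/p}-1050\le8$. □

Finally, we determine the effect of smoothness. Let $X=\mathbb R^n$ be Euclidean and let $0<\alpha\le1$. Define $R_\alpha(S)$ like $R(S)$, using only admissible $f\in C^1$ with $|\nabla f(x)-\nabla f(y)|\le|x-y|^\alpha$ on $\mathbb B$.

**Theorem 4.6.** *Fix $n\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$, and let $S=S_{\mathbb R^n,N}$. There is $C=C(n,\alpha,\varepsilon)$ such that, for all large $N$, with probability at least $1-\varepsilon$,*
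$$C^{-1}N^{-\max\{1,2\alpha\}/n}\le R_\alpha(S)\le CN^{-\max\{1,2\alpha\}/n}.$$
*The lower bound is achieved by a smooth convex $f$.*

*Proof.* Let $2\eta$ be the least distance between two points of $S$. By (2.2), $\eta$ is the largest radius for $f=0$. It is well known that $\eta$ has order $N^{-2/n}$ in probability [13]. Indeed, for $0<t\le1$,
$$\mathbb P(2\eta\le t)\le N^2t^n,\qquad\mathbb P(2\eta>t)\le\exp\Big(-\binom N2(t/4)^n\Big).$$
The first estimate is a union bound. For the second, each new point must avoid the disjoint balls of radius $t/2$ around the earlier points, and each of these balls covers a fraction at least $(t/4)^n$ of $\mathbb B$.

Adding the two instances of (2.2) for a closest pair gives $4r\le4\eta+(2\eta)^\alpha$. Together with Theorem 3.1, this proves the upper bound.

For the lower bound, put $\ell=N^{-1/n}/128$ and $\tau=N^{-3/(2n)}$. The following hold with probability tending to one:

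- $\eta\le\tau$.
- $S$ has a partition into $m\le\lceil2\log_2N\rceil$ layers, by Lemma 4.1.
- No ball of radius $3\tau$ contains four points of $S$. This fails with probability at most $N^4(6\tau)^{3n}=6^{3n}N^{-1/2}$.

Take $G$ from (3.1) with $\|\cdot\|_0=|\cdot|$, and put $G_1=G+|\cdot|^2/\ell$. For $z\in S$, the function $G-\psi_z$ is convex, and $\psi_z-|\cdot-z|$ has a $\rho_z^{-1}$-Lipschitz gradient. Since $\rho_z\ge\ell$, the function $G_1-|\cdot-z|$ is convex.

Let $\omega$ be a standard radial mollifier supported in $\eta\mathbb B$. Put $F=G_1*\omega$ and $\kappa=|\cdot|*\omega$. Then $F-\kappa(\cdot-z)$ is convex, $\kappa(0)\le\eta$, $\nabla\kappa(0)=0$ and $\kappa\ge|\cdot|$. For distinct $y,z\in S$, it follows that
$$F(y)-F(z)-\langle\nabla F(z),y-z\rangle\ge|y-z|-\eta\ge\tfrac12|y-z|.\tag{4.6}$$

It remains to estimate $\nabla F(x)=4x/\ell+w(x)$, where $w=\sum_z\nabla\psi_z*\omega$ and
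$$\nabla\psi_z(x)=\big(|x-z|^{-1}-\rho_z^{-1}\big)_+(x-z).$$
This field has norm at most one and vanishes for $|x-z|\ge\rho_z$. Away from $z$, it is locally Lipschitz with derivative of norm at most $|x-z|^{-1}$. In particular $|w|\le m$, so $|w(x)-w(y)|\le2m\tau^{-\alpha}|x-y|^\alpha$ when $|x-y|\ge\tau$.

Let $|x-y|<\tau$. At most three points $z$ lie within $3\tau$ of $x$. Each contributes to $w$ a field that is bounded by one and $(C_n/\eta)$-Lipschitz. Before mollification, the remaining fields have a sum that is $(m/\tau)$-Lipschitz on $x+2\tau\mathbb B$, because the balls within a layer are disjoint. Since $\eta\le\tau$, only this ball enters the convolutions at $x$ and $y$.

Thus both the maximum and the $\alpha$-Hölder constant of $\nabla F$ on $\mathbb B$ are at most
$$\Lambda=C_n'\,(\ell^{-1}+\eta^{-\alpha}+m\tau^{-\alpha}).$$
As $m\tau^{-\alpha}=o(N^{2\alpha/n})$, we have $\Lambda=O(N^{\max\{1,2\alpha\}/n})$ in probability. By (4.6), the smooth convex function $f=F/\Lambda$ satisfies (2.2) with $r=1/(4\Lambda)$. □

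## 5. Conclusions

A normalized weight can raise the radius of $N$ uniform points in a Euclidean ball of fixed dimension from order $N^{-2/n}$ to order $N^{-1/n}$. No admissible weight does better for any $N$ points of the ball.

Two hypotheses of [1, Theorem 4.9] have a precise role in this gain. Up to renorming, 2-uniform convexity is necessary and sufficient for uniform samples to reach the optimal order with a dimension-free constant. In the Euclidean case, a unit $C^{1,1}$ bound on $f$ removes the gain in order, and $\alpha=1/2$ is the largest Hölder exponent that keeps all of it.

We have not determined whether $N^{1/n}R(S_{E,N})$ converges as $N\to\infty$, or whether the exponent $2-2/p$ in Example 4.5 is optimal.
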